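# Stochastic linear–quadratic adaptive control: A corrected consistency theorem with a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levanony and Caines estimate an unknown linear system by minimizing its optimal linear–quadratic (LQ) cost, subject to a bound $\delta_t\downarrow0$ on the gradient of the log-likelihood. They assert that certainty equivalence control is then consistent and optimal. We show that a condition on $\delta_t$ is missing. For stable scalar plants with nonzero input coefficient, a suitable start-up and $\delta_t\le t^{-p}$, $p>1$, every solution of the scheme is inconsistent and suboptimal with positive probability. We give a short proof of a corrected theorem, valid for Lebesgue almost every plant. For a one-dimensional state, $\int^\infty\delta_t^2dt=\infty$ suffices. In any dimension, with updates at equally spaced times, the same condition suffices if the estimated costs stay bounded. With such updates, an explicit data-dependent $\delta_t$ needs neither condition.

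## I. INTRODUCTION

A certainty equivalence controller may settle on a wrong model, because its data may reveal only the closed-loop dynamics. Kumar and Becker [9] countered this by biasing the estimate toward models with small optimal cost. The idea was developed for diffusions by Borkar [2] and for LQ systems by Campi and Kumar [3]; see also Abbasi-Yadkori and Szepesvári [1]. Duncan, Guo and Pasik-Duncan [4] instead add a diminishing excitation to a lagged controller.

Levanony and Caines [11] minimize the optimal cost $J(\theta)$ over the parameters at which the log-likelihood gradient has norm at most $\delta_t$. Their main result [11, Corollary 5.3] asserts consistency and optimality for any $\delta_t\downarrow0$, provided that the information matrix $\Phi_t$ becomes nonsingular and the scheme has a solution. They argue that the estimates converge to the set $\mathcal I$ of closed-loop indistinguishable models, studied by Polderman [14, 15], on which the true parameter $\theta^*$ uniquely minimizes $J$. However, the feasible sets shrink to a single point and need not contain $\theta^*$. The scheme therefore need not ever compare its estimate with $\theta^*$.

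**We do not prove that assertion at its stated strength, because its conclusion can fail.** Theorem 5.3 gives scalar examples, with $\delta_t\le t^{-p}$ and $p>1$, in which it fails for every solution. Theorem 5.2 proves consistency and optimality, for almost every plant, in three cases:

- The state is one-dimensional and $\int^\infty\delta_t^2dt=\infty$. Here the scheme and the other hypotheses are those of [11].
- The estimate is updated at equally spaced times, $\int^\infty\delta_t^2dt=\infty$, and the estimated costs stay bounded.
- The estimate is updated at equally spaced times and $\delta_t=1/\lambda_{\min}(\Phi_t)$.

In the last two cases the dimensions are arbitrary and a solution always exists. Continuous updating with a state of dimension two or more is not settled here. The limit set theorem [11, Theorem 3.4] is reproved at full strength.

The proof of Theorem 5.2 has one main step. The matrix $\Phi_t^{-1}$ decreases, so its total loss of trace is finite. A Riccati comparison shows that, unless $\Phi_t^{-1}\to0$, the minimizing gain makes it lose trace at an average rate of order at least $\delta_t^2$. This replaces the manifold structure of $\mathcal I$ and the stationary point analysis of [11]. No filtering equations or external adaptive control theorems are needed. We make no claim about the recursive Lagrangian algorithm of [12], and have not compared our proofs with those in that book.

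Several ingredients are known. The Bayesian argument is due to Sternby [17] and Kumar [8], and is also used in [11]. The Riccati comparison is of the policy improvement type [7], and our chord argument is modelled on the optimality conditions for trust regions [16]. Incomplete learning under iterated least squares goes back to Lai and Robbins [10]. The work closest to our counterexample is that of Kaji, Kandori and Yamamoto [5], who exhibit the same contraction of excitation for smooth decision rules in discrete-time regression. The fractional power Lyapunov function is Khasminskii's device [6].

Section II fixes the setting. Section III treats the estimates and their limit set, and Section IV proves the deterministic inequalities. Section V contains the corrected theorem and the counterexample.

## II. PROBLEM STATEMENT

As in [11], the plant is

$$dx_t=\theta^*\phi_t\,dt+dw_t,\qquad \theta^*=[A^*,B^*],\qquad \phi_t=\begin{bmatrix}x_t\\u_t\end{bmatrix}. \tag{II.1}$$

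Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $x_0$ is deterministic and $w$ is a standard Brownian motion. A control law is a nonanticipating functional of $x$, not involving $\theta^*$, for which (II.1) has a solution with locally square integrable $u$. We write $|\cdot|$ for the Euclidean (Frobenius) norm and $\|\cdot\|$ for the operator norm.

We use the following standard LQ facts. The set $\mathcal S$ of stabilizable $\theta=[A,B]$ is open, and almost every $\theta$ is controllable. On $\mathcal S$ the equation

$$A^\top V+VA-VBB^\top V+I=0 \tag{II.2}$$

has a unique solution $V=V(\theta)>0$, which is smooth in $\theta$. Put

$$J(\theta)=\operatorname{Tr}V,\qquad K(\theta)=B^\top V,\qquad \Psi(\theta)=\begin{bmatrix}I\\-K(\theta)\end{bmatrix}.$$

The matrix $\theta\Psi(\theta)=A-BK(\theta)$ is Hurwitz. For a Hurwitz matrix $F$, let $\Sigma_F>0$ solve $F\Sigma_F+\Sigma_FF^\top+I=0$. A stabilizing gain $K'$ has cost $\operatorname{Tr}((I+K'^\top K')\Sigma_{A-BK'})\ge J(\theta)$, with equality for $K'=K(\theta)$.

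The sets $\{\theta\in\mathcal S:J(\theta)\le C\}$ are closed in the whole parameter space. Indeed, a subsequential limit $V\ge0$ of Riccati solutions solves the limiting equation (II.2), which makes $A-BB^\top V$ Hurwitz.

The aim is to produce estimates $\theta_t$ such that, under $u_t=-K(\theta_t)x_t$,

$$\theta_t\to\theta^*\qquad\text{and}\qquad \frac1t\int_0^t(|x_s|^2+|u_s|^2)\,ds\to J(\theta^*). \tag{II.3}$$

## III. ASYMPTOTIC MAXIMUM LIKELIHOOD ESTIMATION

Let $\Phi_t=\int_0^t\phi_s\phi_s^\top ds$ and $S_t=\int_0^t dx_s\,\phi_s^\top$. (The information matrix in [11] consists of $n$ diagonal copies of this $\Phi_t$.) By Girsanov's theorem [13, Chapter 7], the law of $x|_{[0,t]}$ under the parameter $\theta$ has density $e^{L_t(\theta)}$ with respect to a measure independent of $\theta$, where

$$L_t(\theta)=\operatorname{Tr}(\theta S_t^\top)-\tfrac12\operatorname{Tr}(\theta\Phi_t\theta^\top).$$

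As in [11], we assume throughout that $\Phi_{t_0}>0$ a.s. for some finite $t_0$. For $t\ge t_0$, set $P_t=\Phi_t^{-1}$ and $\hat\theta_t=S_tP_t$. Then every $\theta$ satisfies

$$\theta=\hat\theta_t-\nabla L_t(\theta)P_t. \tag{III.1}$$

Since $\dot P_t=-P_t\phi_t\phi_t^\top P_t$, the matrices $P_t$ decrease to some $P_\infty\ge0$, and

$$\int_{t_0}^\infty|P_t\phi_t|^2dt\le\operatorname{Tr}P_{t_0}<\infty. \tag{III.2}$$

**Lemma 3.1.** *For almost every $\theta^*$, almost surely, $\hat\theta_t$ has a finite limit $\hat\theta_\infty$, and $\theta^*=\hat\theta_\infty+DP_\infty$ for some random matrix $D$.*

*Proof.* Give $\theta^*$ independent standard Gaussian entries, independent of $w$. By Bayes' formula, given $x|_{[0,t]}$, it has mean $\bar\theta_t=S_t(I+\Phi_t)^{-1}$, and each row has covariance $(I+\Phi_t)^{-1}=P_t(I+P_t)^{-1}$. By martingale convergence, these converge a.s. to the mean and covariance given the whole path. Hence $\hat\theta_t=\bar\theta_t(I+P_t)$ converges.

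Let $\Pi$ be the orthogonal projection onto $\ker P_\infty$. Given the whole path, $\theta^*\Pi$ has variance zero, so $\theta^*\Pi=\bar\theta_\infty\Pi=\hat\theta_\infty\Pi$. This gives $D$. Fubini's theorem transfers both conclusions to almost every fixed $\theta^*$. ∎

**Lemma 3.2.** *Let $X_t=\int_0^tx_sx_s^\top ds$. Almost surely, for every Hurwitz matrix $F$,*

$$\int_0^t|\theta^*\phi_s-Fx_s|^2ds=o(t+\operatorname{Tr}X_t)\quad\Longrightarrow\quad X_t/t\to\Sigma_F.$$

*Proof.* The martingale strong law gives $\int_0^tx_s\,dw_s^\top=o(t+\operatorname{Tr}X_t)$ a.s. On such a path, Itô's formula and the Cauchy–Schwarz inequality give

$$x_tx_t^\top=FX_t+X_tF^\top+tI+o(t+\operatorname{Tr}X_t). \tag{III.3}$$

Take the trace against the solution $W>0$ of $F^\top W+WF=-I$. This shows first that $\operatorname{Tr}X_t=O(t)$, and then that

$$f(t):=t\operatorname{Tr}W-\operatorname{Tr}X_t=x_t^\top Wx_t+o(t).$$

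Fix $\epsilon>0$. For large $t$, the inequality $f(t)\ge\epsilon t$ forces $f'(t)=\operatorname{Tr}W-|x_t|^2<0$. Thus $f(t)\le\epsilon t+O(1)$, and so $|x_t|^2=o(t)$. Now divide (III.3) by $t$ and invert the Lyapunov operator. ∎

An estimate $\theta_t$ is *asymptotic maximum likelihood* (AML) if $\nabla L_t(\theta_t)\to0$. Define

$$\mathcal I=\{\theta\in\mathcal S:(\theta^*-\theta)\Psi(\theta)=0\}.$$

The next result, applied with $K_t=K(\theta_t)$, contains [11, Theorem 3.4].

**Theorem 3.3.** *For almost every $\theta^*$, the following holds almost surely. Every AML estimate converges to $\hat\theta_\infty$. If $\hat\theta_\infty\in\mathcal S$, and $u_t=-K_tx_t$ for $t\ge t_0$ with $K_t\to K(\hat\theta_\infty)$, then $\hat\theta_\infty\in\mathcal I$ and the average cost converges to $J(\hat\theta_\infty)$.*

*Proof.* The first claim follows from (III.1) and Lemma 3.1. For $s\ge t\ge t_0$ we have $P_s\Phi_tP_s\le P_s$. Letting $s\to\infty$ gives

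$$P_\infty\Phi_tP_\infty\le P_\infty, \tag{III.4}$$

so $P_\infty\phi\in L^2[0,\infty)$. Put $\Psi=\Psi(\hat\theta_\infty)$ and $F=\hat\theta_\infty\Psi$. By Lemma 3.1,

$$\theta^*\phi_t=Fx_t+o(|x_t|)+DP_\infty\phi_t.$$

Lemma 3.2 therefore gives $\Phi_t/t\to\Psi\Sigma_F\Psi^\top$. Taking traces identifies the average cost. Dividing (III.4) by $t$ gives $P_\infty\Psi=0$, so $(\theta^*-\hat\theta_\infty)\Psi=0$. ∎

## IV. GEOMETRIC PROPERTIES

In this section $V$, $\Psi$ and $\Sigma=\Sigma_{\theta\Psi}$ are evaluated at $\theta\in\mathcal S$.

**Lemma 4.1.** *For $\Delta=[\Delta_A,\Delta_B]$, let*

$$R=V\Delta\Psi+(V\Delta\Psi)^\top-V\Delta_B\Delta_B^\top V.$$

*If $R\le0$ and $R\ne0$, then $\theta+\Delta\in\mathcal S$ and $J(\theta+\Delta)<J(\theta)$. Moreover, $\nabla J(\theta)=2V\Sigma\Psi^\top$.*

*Proof.* The matrix $R$ is the left side of (II.2) for $\theta+\Delta$, evaluated at $V(\theta)$. Let $F'$ be the closed-loop matrix of $\theta+\Delta$ under the gain $K'=(B+\Delta_B)^\top V$. Then

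$$F'^\top V+VF'+I+K'^\top K'=R.$$

If $R\le0$ and $R\ne0$, then $F'$ is Hurwitz and $K'$ has cost $\operatorname{Tr}V+\operatorname{Tr}(R\Sigma_{F'})<J(\theta)$.

Differentiating (II.2) in the direction $\Delta$, with $F=\theta\Psi$, gives

$$F^\top\dot V+\dot VF+V\Delta\Psi+(V\Delta\Psi)^\top=0.$$

The trace against $\Sigma$ gives $\operatorname{Tr}\dot V=2\operatorname{Tr}(V\Delta\Psi\Sigma)$. ∎

This already yields the strict form [11, Corollary 4.2] of Polderman's inequality.

**Corollary 4.2.** *If $\theta\in\mathcal I$ and $\theta\ne\theta^*$, then $J(\theta)>J(\theta^*)$.*

*Proof.* For $\Delta=\theta^*-\theta$ we have $\Delta\Psi=0$, and hence $\Delta_B\ne0$. Apply Lemma 4.1. ∎

The inequality behind consistency does not involve $\theta^*$. Write $P^u$ for the last $m$ rows of $P$.

**Lemma 4.3.** *Let $P>0$ and $\delta>0$. If $\theta$ minimizes $J$ over $\mathcal S\cap\{\hat\theta+EP:|E|\le\delta\}$, then*

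$$|P\Psi|\ \ge\ \delta\,\|P^u\|^2\,\frac{\lambda_{\min}(V\Sigma V)}{\|V\Sigma\|}. \tag{IV.1}$$

*Proof.* Write $\theta=\hat\theta+EP$. The gradient of $J$ with respect to $E$ is $2H$, where $H=V\Sigma\Psi^\top P\ne0$. Minimality on the ball gives

$$E=-\delta H/|H|. \tag{IV.2}$$

Take a unit vector $v$ with $q=\Psi^\top Pv\ne0$, and put $y=V^{-1}q$. Then $y^\top Ev=-\delta\,q^\top\Sigma q/|H|$. The chord $E+s\,yv^\top$ therefore meets the sphere of radius $\delta$ again at

$$s=\frac{2\delta\,q^\top\Sigma q}{|H|\,|y|^2}\ \ge\ \frac{2\delta\,\lambda_{\min}(V\Sigma V)}{|H|}.$$

For the corresponding displacement $\Delta=s\,yv^\top P$, the matrix in Lemma 4.1 is

$$R=s\,(2-s|P^uv|^2)\,qq^\top.$$

Minimality forces $s|P^uv|^2\le2$, so $|H|\ge\delta|P^uv|^2\lambda_{\min}(V\Sigma V)$. The admissible $v$ are dense in the unit sphere, and $|H|\le\|V\Sigma\|\,|P\Psi|$. ∎

## V. THE ADAPTIVE SCHEME

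Let $\delta_t>0$ be nonincreasing and adapted to the observations. The optimization problem of [11] is

$$\text{minimize }J(\theta)\quad\text{subject to}\quad\theta\in\mathcal S,\quad|\nabla L_t(\theta)|\le\delta_t. \tag{V.1}$$

At $t=0$ its infimum is zero and is not attained. We therefore start at $t_0$, as in [11, Theorem 3.4], after any start-up control that makes $\Phi_{t_0}>0$. By (III.1), problem (V.1) then has the form in Lemma 4.3. A minimizer exists, because $\mathcal S$ is dense and the sublevel sets of $J$ are closed.

For $t\ge t_0$ we use $u_t=-K(\theta_t)x_t$, with an update period $h\ge0$.

- If $h=0$, then $\theta_t$ solves (V.1) at every $t\ge t_0$. This is the scheme of [11], and, as there, existence of the closed loop is assumed.
- If $h>0$, a measurably selected minimizer is computed at $t_j=t_0+jh$ and held until $t_{j+1}$. The closed loop is linear between updates, so it always exists.

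The case $h>0$ needs one fact about the noise.

**Lemma 5.1.** *Let $h>0$ and $N\in\mathbb N$. There are i.i.d. variables $\xi_j\in(0,1]$ such that, a.s., $\int_{t_j}^{t_{j+1}}x_tx_t^\top dt\ge\xi_jI$ whenever $\|\theta^*\Psi(\theta_{t_j})\|\le N$.*

*Proof.* For a matrix $F$, let $y^F$ be the pathwise solution of

$$y_s=\int_0^sFy_r\,dr+w_{t_j+s}-w_{t_j},\qquad 0\le s\le h.$$

Let $\mathcal V_F$ be the solution space of the scalar equation $\chi_F(d/ds)f=0$, where $\chi_F$ is the characteristic polynomial. Set

$$\xi_j=1\wedge\min_{|v|=1,\ \|F\|\le N}\operatorname{dist}_{L^2[0,h]}(v^\top y^F,\mathcal V_F)^2.$$

These variables are i.i.d. The distance is continuous in $(v,F)$, since $\mathcal V_F$ has a basis depending continuously on $F$. Almost surely it never vanishes, since every $v^\top y^F$ has quadratic variation $h$ while $\mathcal V_F$ consists of smooth functions. So $\xi_j>0$ by compactness.

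For $F=\theta^*\Psi(\theta_{t_j})$ we have $x_{t_j+s}=e^{Fs}x_{t_j}+y^F_s$. By the Cayley–Hamilton theorem, $s\mapsto v^\top e^{Fs}x_{t_j}$ lies in $\mathcal V_F$. The bound follows. ∎

**Theorem 5.2.** *For almost every $\theta^*$, both $P_t\to0$ and (II.3) hold almost surely in each of these cases:*

*(a) $h=0$, $n=1$ and $\int_{t_0}^\infty\delta_t^2dt=\infty$;*

*(b) $h>0$, $\int_{t_0}^\infty\delta_t^2dt=\infty$ and $\limsup_tJ(\theta_t)<\infty$;*

*(c) $h>0$ and $\delta_t=\|P_t\|$.*

When $\delta_t\to0$, the last condition in (b) says that the limiting estimate is stabilizable, as is assumed in [11, Theorem 3.4]. In (c), $\delta_t\downarrow0$ is part of the conclusion.

*Proof.* We may assume that $\theta^*$ is controllable. We argue pathwise, with constants $c,C>0$ that may depend on the path, and write $\Psi_t=\Psi(\theta_t)$.

By (III.1) and Lemma 3.1, $\theta_t$ is bounded. If $P_\infty=0$, they also give $\theta_t\to\hat\theta_\infty=\theta^*$, and Theorem 3.3 gives (II.3). So suppose that $P_\infty\ne0$.

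If $\limsup_t J(\theta_t)<\infty$, then

$$|P_t\Psi_t|\ge c\,\delta_t\quad\text{at all large update times.} \tag{V.2}$$

Indeed, $\theta_t$ then eventually stays in a compact subset of $\mathcal S$. The first $n$ rows of $P$ are $\Psi^\top P+K^\top P^u$, so

$$0<\|P_\infty\|\le\|P_t\|\le|P_t\Psi_t|+C\|P_t^u\|.$$

One of the last two terms is at least $\|P_\infty\|/2$. If it is the first, use $\delta_t\le\delta_{t_0}$. If it is the second, use (IV.1).

*Case (b).* Take $N$ large enough for the path, and abbreviate the index $t_j$ to $j$. Lemma 5.1 gives $\Phi_{j+1}\ge\Phi_j+\xi_j\Psi_j\Psi_j^\top$. By the matrix inversion lemma,

$$P_j-P_{j+1}\ge\xi_jP_j\Psi_j(I+\xi_j\Psi_j^\top P_j\Psi_j)^{-1}\Psi_j^\top P_j.$$

By (V.2), the trace is at least $c\,\xi_j\delta_j^2$ for large $j$. Hence $\sum\xi_j\delta_j^2<\infty$. The averages of the $\xi_j$ have a positive limit and $\delta_j$ is nonincreasing, so summation by parts gives $\sum\delta_j^2<\infty$. This contradicts (b).

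*Case (c).* Here $\delta_t\ge\|P_\infty\|>0$. The parameter $\hat\theta_\infty+sDP_\infty$ is controllable at $s=1$. It is therefore controllable for all but finitely many $s$, because controllability minors are polynomials in $s$. Fix such an $s$ with $|sD|\le\|P_\infty\|$. Then $\hat\theta_t+sDP_t$ satisfies the gradient constraint and converges to a point of $\mathcal S$. Thus $\limsup_t J(\theta_t)<\infty$, and the argument for (b) applies.

*Case (a).* We claim that $|P_t\phi_t|\ge c\,\delta_t|\phi_t|$ for large $t$. For $n=1$, the quotient in (IV.1) equals $V=1/(|\theta|-A)\ge1/(2|\theta|)$. In particular $|\Psi_t|\le CV(\theta_t)$, so (IV.1) proves the claim if $P^u_\infty\ne0$. If $P^u_\infty=0$, then (III.1) and Lemma 3.1 give $B_t\to B^*\ne0$. In that case $J(\theta_t)$ and $\Psi_t$ are eventually bounded, and (V.2) proves the claim.

By (III.2), $\int^\infty\delta_t^2|\phi_t|^2dt<\infty$. On the other hand, the bounded process $1-\cos x_t$ has drift at least $\frac12-(\frac14+|\theta^*|)|\phi_t|^2$, and its martingale part is $o(t)$. So $\liminf_t t^{-1}\int_0^t|\phi_s|^2ds>0$. Integration by parts now gives $\int^\infty\delta_t^2dt<\infty$, a contradiction. ∎

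*The scalar counterexample.* Let $n=m=1$ and $x_0=0$. Use the start-up

$$u_t=-x_t\ \text{ on }[0,1),\qquad u_t=0\ \text{ on }[1,t_0), \tag{V.3}$$

which gives $\Phi_{t_0}>0$ a.s. for every $t_0>1$.

**Theorem 5.3.** *Let $\theta^*=(a^*,b^*)$ with $a^*<0$ and $b^*\ne0$, and let $p>1$. Use (V.3) with $t_0$ sufficiently large, depending only on $\theta^*$ and $p$. If $h=0$ and $\delta_t\le t^{-p}$, then every solution of the scheme has the following property. With positive probability, $\theta_t\not\to\theta^*$ and the average cost converges to a value greater than $J(\theta^*)$.*

Each such plant is covered by some integer $t_0$. Hence a single $t_0$ covers a set of plants that is not Lebesgue null.

*Proof.* We write parameters as columns and omit time indices. Put

$$k=K(\theta_t),\quad\psi=(1,-k)^\top,\quad\zeta=P\psi,\quad\tau=\int_0^tx^2ds,\quad M=\int_0^tx\,dw.$$

Then $d\langle M\rangle=d\tau$, and

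$$dP=-\zeta\zeta^\top d\tau,\qquad d\hat\theta=\zeta\,\big(dM+\psi^\top(\theta^*-\hat\theta)\,d\tau\big). \tag{V.4}$$

The first row of $\Phi$ is $\tau(1,-\bar k)$, where $\bar k=P_{12}/P_{22}$. With $\hat\theta=(\hat a,\hat b)^\top$, the first rows of $\Phi\zeta=\psi$ and $\Phi\hat\theta=\int\phi\,dx$ read

$$\zeta_1-\bar k\zeta_2=\frac1\tau,\qquad \hat a-\bar k\hat b=\frac{x^2-t}{2\tau}=a^*-\bar kb^*+\frac M\tau. \tag{V.5}$$

Let $r=\hat b/\hat a$. For $\hat a<0$ we have $K(\hat\theta)=\kappa(r):=-r/(1+\sqrt{1+r^2})$. We show that $Y=(\hat a,r,P)$ can remain forever near

$$Y^0=\big(a^*,\,0,\,\operatorname{diag}(0,-2a^*)\big).$$

Let $\eta>0$ be a small constant depending only on $\theta^*$ and $p$. Let $T$ be the first $t\ge t_0$ with $|Y_t-Y^0|\ge\eta$. For $\epsilon<\eta$, put $\Omega_\epsilon=\{|Y_{t_0}-Y^0|<\epsilon\}$. Implied constants below depend only on $\theta^*$ and $p$.

*Step 1: an approximate geometric Brownian motion.* Before $T$ we have $1/\tau\le P_{11}\le\eta$ and $\hat a-\bar k\hat b\le a^*/2$. So (V.5) gives $\tau\le t/|a^*|$. With $\rho=\tau^{-p}$, it follows that $\delta_t=O(\rho)$, and (III.1) gives $k=\kappa(r)+O(\rho)$. In particular $k$, $\zeta$ and $\psi^\top(\theta^*-\hat\theta)$ are $O(\eta)$. Define

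$$z=Z(r,P):=(-r,1)\,P\,(1,-\kappa(r))^\top,\qquad \tilde z:=\zeta_2-r\zeta_1=z+O(\rho).$$

Itô's formula and (V.4) give

$$dr=\frac{\tilde z}{\hat a}\Big(dM+\Big[\psi^\top(\theta^*-\hat\theta)-\frac{\zeta_1}{\hat a}\Big]d\tau\Big), \tag{V.6}$$

$$dz=Z_r\,dr+\tfrac12Z_{rr}\,d\langle r\rangle-\tilde z\,(\zeta_1-\kappa(r)\zeta_2)\,d\tau.$$

At $Y^0$ we have $Z_r=-a^*$. Therefore

$$dz=\tilde z\,\big[(-1+O(\eta))\,dM+O(\eta)\,d\tau\big].$$

*Step 2: a Lyapunov estimate.* Fix $\gamma\in(1/p,1)$ and let $U=(z^2+\rho^2)^{\gamma/2}$. Since $\rho$ decreases, the drift of $U$ with respect to $d\tau$ is at most

$$\frac\gamma2(1+O(\eta))\,\frac{(\rho^2-(1-\gamma)z^2)\,\tilde z^2}{(z^2+\rho^2)^{2-\gamma/2}}+O(\eta)\,\frac{|z\tilde z|}{(z^2+\rho^2)^{1-\gamma/2}}.$$

If $|z|/\rho$ exceeds a large constant and $\eta$ is small, this is at most $-\frac14\gamma(1-\gamma)|\tilde z|^\gamma$. Otherwise, both this expression and $|\tilde z|^\gamma$ are $O(\rho^\gamma)$. So the drift is always at most $-c|\tilde z|^\gamma+C\rho^\gamma$.

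On $\Omega_\epsilon$ we have $U_{t_0}=O(\epsilon^\gamma)$ and $1/\tau_{t_0}\le\epsilon$, whence $\int_{t_0}^T\rho^\gamma d\tau=O(\epsilon^{p\gamma-1})$. Since $U\ge0$, localization gives

$$\mathbb E\Big[\int_{t_0}^T|\tilde z|^\gamma d\tau\ \Big|\ \Omega_\epsilon\Big]=O(\epsilon^\gamma+\epsilon^{p\gamma-1}) \tag{V.7}$$

whenever $\mathbb P(\Omega_\epsilon)>0$.

*Step 3: no exit.* Let $\epsilon\to0$. All limits in this step are for suprema over $[t_0,T)$, in probability conditional on $\Omega_\epsilon$. They are uniform in $t_0$ and in the solution.

Since $\tilde z$ is bounded, (V.7) controls both $\int|\tilde z|\,d\tau$ and $\int\tilde z^2d\tau$. So $r\to0$ by (V.6).

Since $|r|,|\bar k|\le\frac12$, (V.5) and the definition of $\tilde z$ give $|\zeta|\le2(|\tilde z|+1/\tau)$. Thus

$$\operatorname{Tr}(P_{t_0}-P_t)\le8\int_{t_0}^T\tilde z^2d\tau+8\epsilon\to0,$$

and in particular $\bar k\to0$.

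By (V.5), $M_{t_0}/\tau_{t_0}=O(\epsilon)$. Integration by parts bounds $|M_t-M_{t_0}|/\tau_t$ by $2\sup_s|\int_{t_0}^s\tau^{-1}dM|$, and this martingale has quadratic variation at most $\epsilon$. So $M/\tau\to0$, and (V.5) gives $\hat a\to a^*$.

Hence $Y\to Y^0$. We may therefore fix $\epsilon$, independently of $t_0$, such that $\mathbb P(T=\infty\mid\Omega_\epsilon)\ge\frac12$.

*Step 4: the start-up reaches $\Omega_\epsilon$.* With $\tau'=\tau_{t_0}-\tau_1$, (V.3) gives

$$\hat a_{t_0}=\frac1{\tau'}\int_1^{t_0}x\,dx,\qquad \hat b_{t_0}=\hat a_{t_0}+\frac{1-x_1^2}{2\tau_1},\qquad P_{t_0}=\frac1{\tau'}\begin{bmatrix}1&1\\1&1\end{bmatrix}+\begin{bmatrix}0&0\\0&1/\tau_1\end{bmatrix}.$$

As $t_0\to\infty$, a.s. $\tau'\to\infty$ and $\hat a_{t_0}\to a^*$. So $Y_{t_0}$ converges to a continuous function of $(x_1,\tau_1)$, whose value at $(0,1/(2|a^*|))$ is $Y^0$. Every neighbourhood of that point has positive probability, since the law of $x|_{[0,1]}$ is equivalent to Wiener measure. Thus $\mathbb P(\Omega_\epsilon)>0$ for all large $t_0$.

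*Step 5: failure.* On $\Omega_\epsilon\cap\{T=\infty\}$, the second coordinate of $\theta_t$ stays $O(\eta)$, so $\theta_t\not\to\theta^*$. By (V.6) and (V.7), $r$ converges. Since $\delta_t\to0$, the gain converges to some $k_\infty=O(\eta)$. By Lemma 3.2, the average cost converges to

$$\frac{1+k_\infty^2}{2|a^*-b^*k_\infty|}=\frac1{2|a^*|}+O(\eta)>\frac1{|a^*|+|\theta^*|}=J(\theta^*).\qquad∎$$

*Remark (existence).* For $\delta_t=t^{-p}$ and large $t_0$, the failing trajectories exist without any existence hypothesis. By (IV.2), a minimizer equals $\hat\theta-\delta_tP^2\psi/|P\psi|$, and its gain is a fixed point of

$$k\mapsto K\big(\hat\theta-\delta_tP^2\psi/|P\psi|\big),\qquad\psi=(1,-k)^\top.$$

Before $T$, the first identity in (V.5) gives $|P\psi|\ge1/(2\tau)$ for every real $k$. The map therefore has derivative $O(\delta_t\tau)=O(t^{1-p})$, and is a contraction. So the minimizer is unique and is smooth in $(t,\hat\theta,P)$. The closed loop thus has a unique strong solution up to $T$, which is all that the proof uses. With positive probability, this solution runs forever and fails.

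We do not show that it extends beyond $T$ on the remaining paths; that is the existence hypothesis of [11]. In this example, [11, Corollary 5.3] is therefore false if that hypothesis holds, and vacuous otherwise.

## REFERENCES

[1] Y. Abbasi-Yadkori and C. Szepesvári, "Regret bounds for the adaptive control of linear quadratic systems," *Proc. COLT*, 2011.

[2] V. S. Borkar, "Self-tuning control of diffusions without the identifiability condition," *J. Optim. Theory Appl.* 68, 1991.

[3] M. C. Campi and P. R. Kumar, "Adaptive linear quadratic Gaussian control: The cost-biased approach revisited," *SIAM J. Control Optim.* 36, 1890–1907, 1998.

[4] T. E. Duncan, L. Guo and B. Pasik-Duncan, "Adaptive continuous-time linear quadratic Gaussian control," *IEEE Trans. Automat. Control* 44, 1999.

[5] T. Kaji, M. Kandori and Y. Yamamoto, "Persistent misperception with correctly specified models, Part I: General smooth policy," arXiv:2611.39026, 2026.

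[6] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed., Springer, 2012.

[7] D. L. Kleinman, "On an iterative technique for Riccati equation computations," *IEEE Trans. Automat. Control* 13, 1968.

[8] P. R. Kumar, "Convergence of adaptive control schemes using least-squares parameter estimates," *IEEE Trans. Automat. Control* 35, 1990.

[9] P. R. Kumar and A. Becker, "A new family of optimal adaptive controllers for Markov chains," *IEEE Trans. Automat. Control* 27, 1982.

[10] T. L. Lai and H. Robbins, "Iterated least squares in multiperiod control," *Adv. Appl. Math.* 3, 1982.

[11] D. Levanony and P. E. Caines, "Stochastic linear-quadratic adaptive control: A conceptual scheme," *Proc. 44th IEEE Conf. Decision and Control and European Control Conf.*, 2005.

[12] D. Levanony and P. E. Caines, *Stochastic Lagrangian Adaptation*, SpringerBriefs in Mathematics, Springer, 2024.

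[13] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

[14] J. W. Polderman, "A note on the structure of two subsets of the parameter space in adaptive control problems," *Systems Control Lett.* 7, 25–34, 1986.

[15] J. W. Polderman, "On the necessity of identifying the true parameter in adaptive LQ control," *Systems Control Lett.* 8, 1986.

[16] D. C. Sorensen, "Newton's method with a model trust region modification," *SIAM J. Numer. Anal.* 19, 1982.

[17] J. Sternby, "On consistency for the method of least squares using martingale theory," *IEEE Trans. Automat. Control* 22, 1977.
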